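# Operator Norm Limit Theorems for the Eigenvector Matrix of Large Dimensional Sample Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V_n$ be $n\times s$, with i.i.d. real standardized entries having moments of all orders, and let $n/s\to y>0$. Let $O_n$ be the orthogonal matrix of eigenvectors of $(1/s)V_nV_n^T$, ordered by eigenvalue, with signs and bases of multiple eigenspaces chosen uniformly at random. Consider any fixed noncommutative polynomial in $O_n$, $O_n^T$ and nonrandom matrices of bounded norm. We prove that its operator norm is asymptotically the same, in probability, as if $O_n$ were Haar distributed. The entries need not have a density, and their third and fourth moments are arbitrary. The proof rests on an invariance principle: once a small fraction of the columns is damped, no function that is smooth for the operator norm distinguishes $O_n$ from a Haar matrix.

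*Key words and phrases:* sample covariance matrices, eigenvectors, Haar measure, strong convergence, invariance principle.

## 1. Introduction

Let $v_{ij}$, $i,j\ge1$, be i.i.d. real random variables with

$$E v_{11}=0,\qquad E v_{11}^2=1, \tag{1.1}$$

$$E|v_{11}|^p<\infty\quad\text{for every }p. \tag{1.2}$$

Let $V_n=(v_{ij})$ be $n\times s$, where $n/s\to y\in(0,\infty)$, and let $M_n=(1/s)V_nV_n^T$ have eigenvalues $\lambda_1\le\dots\le\lambda_n$. Given $V_n$, choose a uniformly distributed orthonormal basis in each eigenspace, independently. For a simple eigenvalue this amounts to a random sign. Listed in order, these vectors form the *eigenvector matrix* $O_n$. Throughout, $H_n$ is Haar distributed on the orthogonal group and $\|\cdot\|$ is the operator norm.

For Gaussian entries, $O_n$ has the law of $H_n$. Silverstein [20, 21] asked in what sense the two laws remain close for other entries, and proposed testing $O_n$ against properties of $H_n$. In [21] he proved that, for analytic $f$ and under moment conditions, the quadratic forms $x_n^Tf(M_n)x_n$ have the fluctuations of order $n^{-1/2}$ predicted by Haar measure. He also showed that $Ev_{11}^4=3$ is necessary if this is to hold for all sequences of unit vectors $x_n$.

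These quadratic forms were studied further in [4, 22, 26]. Individual projections of eigenvectors are asymptotically normal; see [9, 19, 24], which deal mainly with Wigner matrices. For generalized Wigner matrices with smooth densities, [6] extends this to minors of size $n^{1/6-\eta}$. Individual entries of $O_n^TAO_n$ are estimated in [12] in the Wigner case. These results concern a small part of the eigenvector matrix at a time.

Haar measure also has a property that involves the whole matrix and all unit vectors at once: norms of polynomials in $H_n$ and nonrandom matrices are governed by free probability. This is *strong convergence*, discovered in [14] for Gaussian matrices. It was proved for Haar matrices in [13]; see [27, Appendix D] for orthogonal together with nonrandom matrices. Versions for independent entries [5, 10, 11] treat polynomials, and hence continuous functions, of the random matrix itself. They do not reach $O_n$, or even the projection onto the eigenvectors of even index. Substitutes for Haar matrices at the level of normalized traces are studied in [1].

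Our aim is to show that $O_n$ shares this property of $H_n$, whatever the fourth moment. For a $C^\infty$ function $\Psi$ of a real $n\times n$ matrix, put

$$[\Psi]_k=\sup\{|\nabla^k\Psi(Y)[Z_1,\dots,Z_k]|:\ \|Y\|,\|Z_1\|,\dots,\|Z_k\|\le1\}.$$

Call a sequence $\Psi_n$ *tame* if $[\Psi_n]_k=O(n^\eta)$ for all $k\ge0$ and $\eta>0$. Section 2 is devoted to the following result.

**THEOREM 1.** *Assume (1.1) and (1.2), and fix $\gamma\in(0,1/4)$. There is a diagonal matrix $D_n$, with entries in $[0,1]$ and depending only on the eigenvalues of $M_n$, such that $E\operatorname{rank}(I-D_n)\le3\gamma n$ for large $n$ and, for every tame sequence,*

$$E\Psi_n(O_nD_n)-E\Psi_n(H_nD_n)=O(n^{-1/60}).$$

*Here $H_n$ is independent of $D_n$.*

The matrix $D_n$ damps the eigenvectors whose eigenvalues are near an edge or unusually close to a neighbor. Since even one column can affect an operator norm, removing $D_n$ takes a separate argument.

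For a noncommutative polynomial $P$ and a tuple $A$ of complex matrices, let $P(Y,A)$ denote the value of $P$ at $Y$, $Y^T$, the members of $A$, and their adjoints. Our main result, proved in Section 3, is the following.

**THEOREM 2.** *Assume (1.1) and (1.2). Let $A_n$ be a tuple, of fixed length, of nonrandom complex $n\times n$ matrices with norms bounded in $n$. For every fixed $P$,*

$$\|P(O_n,A_n)\|-E\|P(H_n,A_n)\|\to0, \tag{1.3}$$

$$n^{-1}\operatorname{tr}P(O_n,A_n)-E\,n^{-1}\operatorname{tr}P(H_n,A_n)\to0 \tag{1.4}$$

*in probability. The same holds for polynomials in a fixed number of independent eigenvector matrices, compared with independent Haar matrices.*

The matrices $A_n$ need not converge in any sense, and they may have low rank parts. Thus outliers are covered as well as edges.

**COROLLARY.** *Assume (1.1) and (1.2). Let $\mathcal E_n$ be the span of the columns of $O_n$ with indices in an arbitrary nonrandom set $J_n$. The following limits hold in probability.*

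(a) *If $P$ is self-adjoint and $A_n$ is as in Theorem 2, the Hausdorff distance between the spectra of $P(O_n,A_n)$ and $P(H_n,A_n)$ tends to zero.*

(b) *If $|J_n|=o(n)$ and $A_n$ is a nonrandom matrix of bounded norm, then $u^TA_nu-n^{-1}\operatorname{tr}A_n\to0$ uniformly over unit vectors $u\in\mathcal E_n$.*

(c) *Let $\mathcal F_n\subset\mathbb R^n$ be a nonrandom subspace. If $\dim\mathcal F_n/n\to\alpha>0$, $|J_n|/n\to\beta>0$ and $\alpha+\beta<1$, then the cosine of the smallest angle between $\mathcal E_n$ and $\mathcal F_n$ tends to $\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}$.*

(d) *The norm of a fixed polynomial in independent eigenvector matrices $O_n^{(1)},\dots,O_n^{(d)}$ and their transposes tends to its norm at free Haar unitaries. In particular, $\|\sum_j(O_n^{(j)}+O_n^{(j)T})\|\to2\sqrt{2d-1}$.*

To prove Theorem 1 we rotate $O_n$ by Brownian motion on the orthogonal group, a matrix form of the liberation process of [25]. The expectation of the generator is expanded in the cumulants of $v_{11}$; direct cumulant expansions of eigenvector statistics are also used in [15]. Bounding the resulting terms in absolute value narrowly fails. The required cancellation appears when blocks of rows and columns are made Gaussian and then rotated. The derivative estimates use a cutoff of the kind introduced by Tao and Vu [23, 24], and are deferred to Section 4.

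For Theorem 2 we show that, in the limit, the damped columns act on a wandering subspace. As in the classical Wold decomposition, a change on such a subspace can be undone by a unitary conjugation.

We do not expect (1.2) to be optimal, but some condition on the tails is needed. For regularly varying tails of index below 4 the top eigenvector is close to a coordinate vector [16], and (b) fails. There is no conflict with [21], where the fourth moment enters at order $n^{-1/2}$.

## 2. Proof of Theorem 1

We drop the subscript $n$ and write $v_b$ for the $b$th column of $V$. Put

$$\rho=n^{1/400},\qquad \varepsilon=\rho/\sqrt n,\qquad g=1/(\rho n),\qquad n_0=\min(n,s),$$

and let $\mathcal I_\gamma=\{n-n_0+j:\gamma n_0\le j\le(1-\gamma)n_0\}$. Fix a smooth $\chi:[0,\infty]\to[0,1]$ that equals 1 on $[0,1/2]$ and 0 on $[1,\infty]$. Define $D_{ii}=\chi(q_i)$, where

$$q_i=\begin{cases}g^2\sum_{j\ne i}(\lambda_j-\lambda_i)^{-2},& i\in\mathcal I_\gamma,\\ g^2\sum_{j>n-s}\lambda_j^{-2},& y>1\text{ and }i\le n-s,\\ \infty,&\text{otherwise.}\end{cases}$$

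Angle brackets $\langle\cdot\rangle$ denote the average over the choice of $O$, with $V$ fixed.

We shall vary the law of $V$. Its entries are always independent, with laws from a fixed finite family satisfying (1.1) and (1.2). The family consists of the law of $v_{11}$, the law $N(0,1)$, and one further law specified in the proof of Lemma 2.2. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if $\|\xi\|_{L^p}\le C_{p,\eta}n^\eta a$ for all $p$ and $\eta>0$, uniformly over such $V$ and over all matrix indices.

**LEMMA 2.1.** (a) *We have $\|V\|^2\prec n$. For the original matrix, $E\operatorname{rank}(I-D)\le3\gamma n$ when $n$ is large.*

(b) *There is a function $\Theta(V)\prec1$, with $1\le\Theta\le n^2(1+\|V\|^2)$, having the following property. For every $C^\infty$ function $\Psi$, the function $V\mapsto\langle\Psi(OD)\rangle$ is $C^\infty$, and its partial derivatives of order $k$ are bounded by $C_k\Theta^{C_k}\varepsilon^k\max_{j\le k}[\Psi]_j$.*

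The proof is in Section 4.

Let $f(V)$ be smooth, with derivatives of polynomial growth. We say that $f$ has *size* $a$ if, for every $k\ge0$, its partial derivatives of order $k$ are $O_\prec(a\varepsilon^k)$. We call $f$ *even* if it is unchanged when any one column changes sign.

For a set $\mathcal S$ of positions, $E_{\mathcal S}$ denotes expectation when the entries in $\mathcal S$ are $N(0,1)$ and the rest have the law of $v_{11}$. We write $E_{[b]}$ when $\mathcal S$ is column $b$. Let $\partial_{ab}=\partial/\partial v_{ab}$, $\kappa_3=Ev_{11}^3$ and $\kappa_4=Ev_{11}^4-3$.

**LEMMA 2.2.** *If $f$ is even and has size 1, then*

$$|E_{\mathcal S}f-E_{\mathcal S'}f|\prec|\mathcal S\triangle\mathcal S'|\,n\varepsilon^6, \tag{2.1}$$

$$E_\emptyset f=E_{[b]}\Big[f+\frac{\kappa_4}{24}\sum_a\partial_{ab}^4f+\frac{\kappa_3^2}{72}\sum_{a\ne d}\partial_{ab}^3\partial_{db}^3f\Big]+O_\prec(n^3\varepsilon^9). \tag{2.2}$$

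*Proof.* First let $f$ have size 1 without being necessarily even. If $(a,b)\in\mathcal S$, then

$$E_{\mathcal S\setminus\{(a,b)\}}f=E_{\mathcal S}\Big[f+\frac{\kappa_3}6\partial_{ab}^3f+\frac{\kappa_4}{24}\partial_{ab}^4f\Big]+O_\prec(\varepsilon^5). \tag{2.3}$$

To see this, let $\varphi(u)$ be the expectation of $f$ with $v_{ab}$ set equal to $u$. The two expectations in (2.3) agree if $\varphi$ is a polynomial of degree at most 4. By Taylor's formula their difference is at most $C\int|\varphi^{(5)}|\,d\nu$, where

$$\nu(du)=\sum_\xi E\big[(1+|\xi|)^4\mathbf 1_{|u|\le|\xi|}\big]\,du$$

and $\xi$ runs over $v_{11}$ and a standard normal variable. The measure $\nu$ is symmetric and has all moments. A small multiple of it becomes a probability law of variance 1 after atoms are added at $0$ and $\pm2$. This is the third law in our family. Hence $\int|\varphi^{(5)}|\,d\nu\prec\varepsilon^5$, proving (2.3).

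By (2.3), making one whole column Gaussian changes the expectation of a function of size $a$ by $O_\prec(an\varepsilon^3)$. Now let $f$ be even. Then $\partial_{ab}^3f$ is odd in column $b$, and so has mean zero when that column is Gaussian. Therefore $E_{\mathcal S}\partial_{ab}^3f\prec n\varepsilon^6$ for every $\mathcal S$. Since $\varepsilon^4\le n\varepsilon^6$, (2.1) follows from (2.3).

For (2.2), let $E_a$ denote expectation with the first $a$ entries of column $b$ Gaussian. Apply (2.3) to each difference $E_{a-1}f-E_af$. We have $E_a\partial_{ab}^4f=E_n\partial_{ab}^4f+O_\prec(n\varepsilon^7)$. Since $E_n\partial_{ab}^3f=0$, we also have

$$E_a\partial_{ab}^3f=\sum_{d>a}(E_{d-1}-E_d)\partial_{ab}^3f=\frac{\kappa_3}6\sum_{d>a}E_n\partial_{db}^3\partial_{ab}^3f+O_\prec(n\varepsilon^7+n^2\varepsilon^9).$$

Sum over $a$ and use $n\varepsilon^2\ge1$. ∎

We now introduce the rotation. For antisymmetric $N$, let $\mathcal X_Nf(Y)=\frac{d}{dt}f(e^{tN}Y)|_{t=0}$, where $Y$ is any matrix with $n$ rows. Write $\mathcal X_{ac}$ when $N=e_ae_c^T-e_ce_a^T$, and put

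$$L=\frac1n\sum_{a<c}\mathcal X_{ac}^2.$$

Let $U_\tau$ be Brownian motion on $SO(n)$ with generator $L$, started at $I$. For a tame $\Psi$ define

$$\Psi_\tau(Y)=E\Psi(U_\tau Y),\qquad \Phi=\int_0^{8\log n}\Psi_\tau\,d\tau.$$

Then $\Phi$ is tame and $L\Phi=\Psi_{8\log n}-\Psi$.

In the metric that makes the $\mathcal X_{ac}$ orthonormal, $SO(n)$ has Ricci curvature $(n-2)/2$ and diameter $O(\sqrt n)$; see [2, Appendix F]. By the Bakry–Émery gradient bound [3], $e^{\tau L}$ contracts Lipschitz constants by the factor $e^{-\tau/4}$ when $n\ge4$. So for $\|Y\|\le1$, the value $\Psi_{8\log n}(Y)$ is within $O(1/n)$ of the average of $\Psi(UY)$ over $U\in SO(n)$. Given $V$, the two signs of $\det O$ are equally likely. Consequently

$$E\Psi(HD)-E\Psi(OD)=E\langle L\Phi(OD)\rangle+O(1/n). \tag{2.4}$$

Replacing $V$ by $UV$ replaces $O$ by $UO$ and leaves $D$ unchanged. Thus $\mathcal X_N$ may be applied either to $\Phi$ or to the function $\langle\Phi(OD)\rangle$ of $V$. Define an antisymmetric matrix $F$, depending only on $VV^T$, by

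$$F_{ac}=\mathcal X_{ac}\langle\Phi(OD)\rangle.$$

For any matrix $Z$ we have $\operatorname{tr}(F^TZ)=\langle\Phi_Z(OD)\rangle$, where $\Phi_Z(Y)=\nabla\Phi(Y)[(Z-Z^T)Y]$. These functions are tame uniformly for $\|Z\|\le1$. Let $\|\cdot\|_1$ be the trace norm. By duality and Lemma 2.1(b), every partial derivative $\partial^k$ of order $k\ge0$ satisfies the first of the bounds

$$\|\partial^kF\|_1\prec\varepsilon^k,\qquad \sup_{\|N\|\le1}\|\mathcal X_NF\|_1\prec1. \tag{2.5}$$

The second follows by differentiating $\langle\Phi_Z(e^{tN}OD)\rangle$.

On functions of $V$ we have $\mathcal X_{ac}=\sum_b(v_{cb}\partial_{ab}-v_{ab}\partial_{cb})$. Hence

$$\langle L\Phi(OD)\rangle=\sum_{b=1}^s\zeta_b,\qquad \zeta_b=\frac1n\sum_ae_a^T(\partial_{ab}F)v_b. \tag{2.6}$$

Each $\zeta_b$ is even. It has size $\rho$, by (2.5) and the bounds $|v_b|\prec\sqrt n$ and $n^{-1/2}\le\varepsilon$. If column $b$ is Gaussian and $h$ is a polynomial on $\mathbb R^n$, integration by parts and the antisymmetry of $F$ give

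$$E[h(v_b)\zeta_b]=-\frac1nE[\nabla h(v_b)^TFv_b]. \tag{2.7}$$

In particular, $E_{[b]}\zeta_b=0$.

Let $K=\lfloor n^{1/20}\rfloor$ and $m=n/K$. Divide the rows into $K$ blocks of nearly equal cardinality, and do the same for the columns. Every block has cardinality comparable to $m$. Let $He_k$ be the monic Hermite polynomials.

**LEMMA 2.3.** *Let $B$ be a block of columns, and put $T=\sum_{b\in B}E_{\mathcal S}[h(v_b)\zeta_b]$. Then $T\prec m^{-1/4}$ in each of the following cases.*

(a) *$h(x)=\sum_aHe_4(x_a)$, and $\mathcal S$ consists of the columns in $B$.*

(b) *$h(x)=\sum_{a\in I,\,d\in J}He_3(x_a)He_3(x_d)$ for distinct row blocks $I,J$, and $\mathcal S$ is the union of the columns in $B$ and the rows in $I\cup J$.*

*Proof.* Write $E$ for $E_{\mathcal S}$. Let $\ell=|B|$, let $V_B$ be the submatrix formed by the columns in $B$, and put $S=V_BV_B^T$. Then $\|S\|\prec n$.

Multiplying $V_B$ on the right by an orthogonal matrix preserves both $F$ and the law of $V$. On the right side of (2.7) we may therefore replace $v_b$ by $V_B\theta$, with $\theta$ independent of $V$ and uniform on the unit sphere of $\mathbb R^\ell$. Summing over $b$ and applying the divergence theorem gives

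$$T=-\frac1nE\operatorname{tr}(F^T\Xi S),\qquad \Xi=E_\theta\nabla^2h(V_B\theta), \tag{2.8}$$

where $\theta$ is now uniform in the unit *ball*. For $x=V_B\theta$,

$$E_\theta x_ax_d=\frac{S_{ad}}{\ell+2},\qquad E_\theta x_ax_{a'}x_dx_{d'}=\frac{S_{aa'}S_{dd'}+S_{ad}S_{a'd'}+S_{ad'}S_{a'd}}{(\ell+2)(\ell+4)}.$$

Put $\delta_a=S_{aa}/(\ell+2)-1$, so that $\delta_a\prec m^{-1/2}$. In case (a), $\Xi=12\operatorname{diag}(\delta_a)$, and (2.5) and (2.8) give $T\prec m^{-1/2}$.

In case (b), $\Xi$ is supported on the diagonal over $I\cup J$ and on the blocks $I\times J$ and $J\times I$. For $a\in I$,

$$\Xi_{aa}=18\sum_{d\in J}\frac{S_{ad}}{\ell+2}\Big(\frac{S_{dd}}{\ell+4}-1\Big).$$

Given row $a$, the summands are independent and symmetric, and each is $O_\prec(1/m)$. So $\Xi_{aa}\prec m^{-1/2}$, and the same holds for $a\in J$.

For $a\in I$ and $d\in J$, let $\Delta_{ad}=S_{ad}^2-S_{aa}S_{dd}/\ell$. Then

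$$\frac{\Xi_{ad}}9=E_\theta(x_a^2-1)(x_d^2-1)=\delta_a\delta_d+\frac{4S_{aa}S_{dd}}{\ell(\ell+4)(\ell+2)^2}+\frac{2\Delta_{ad}}{(\ell+2)(\ell+4)}. \tag{2.9}$$

The middle term is $O_\prec(m^{-2})$ entrywise, so its matrix has norm $O_\prec(1/m)$.

To bound $\Delta$, expand $E\operatorname{tr}(\Delta\Delta^T)^2=\sum E\Delta_{ad}\Delta_{a'd}\Delta_{a'd'}\Delta_{ad'}$. There are $O(m^3)$ terms with $a=a'$ or $d=d'$, and each is $O(m^4)$. For the others, let $r_a\in\mathbb R^\ell$ be row $a$ of $V_B$ and put $Z_a=r_ar_a^T-|r_a|^2I_\ell/\ell$, so that $\Delta_{ad}=\operatorname{tr}Z_aZ_d$. Integrating $\Delta_{ad}\Delta_{a'd}$ over $r_d$ gives $2\operatorname{tr}Z_aZ_{a'}$. Each remaining term thus equals $4E(\operatorname{tr}Z_aZ_{a'})^2=O(m^2)$. It follows that $E\|\Delta\|^4=O(m^7)$, so the matrix of last terms in (2.9) has norm $O(m^{-1/4})$ in $L^4$.

Let $\delta_I$ be the vector with entries $\delta_a$ on $I$ and zero elsewhere, and define $\delta_J$ likewise. By (2.5), (2.8) and Hölder's inequality,

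$$T=-\frac9nE\big[\delta_I^TFS\delta_J+\delta_J^TFS\delta_I\big]+O_\prec(m^{-1/4}).$$

By symmetry it remains to bound $E\delta_I^TG$, where $G=FS\delta_J/n$. Note that $|G|\prec1$.

Let $N$ be antisymmetric and supported on $I\times I$. Then $\mathcal X_NS=NS-SN$ and $\mathcal X_N\delta_J=0$. So (2.5) gives

$$\sup_{\|N\|\le1}|\mathcal X_NG|\prec1, \tag{2.10}$$

the supremum being over such $N$. The rows in $I$ are Gaussian, so $E\mathcal X_{ac}(S_{ac}G_a)=0$ for $a,c\in I$. Since $\mathcal X_{ac}S_{ac}=S_{cc}-S_{aa}$, this reads

$$E[(S_{aa}-S_{cc})G_a]=E[S_{ac}\mathcal X_{ac}G_a].$$

Let $S_I$ be the $I\times I$ block of $S$, extended by zero, and let $\bar S=\operatorname{tr}S_I/|I|$. Summing over $a,c\in I$ gives

$$E\sum_{a\in I}(S_{aa}-\bar S)G_a=\frac1{|I|}E\sum_{a\in I}e_a^T\mathcal X_{N_a}G,\qquad N_a=e_ae_a^TS_I-S_Ie_ae_a^T. \tag{2.11}$$

Here the linear map $N\mapsto\mathcal X_NG$ is evaluated at $N_a$ after differentiation.

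Let $\sigma$ be a vector of independent random signs on $I$, extended by zero. The last sum in (2.11) equals $E_\sigma\,\sigma^T\mathcal X_{N(\sigma)}G$, where

$$N(\sigma)=\sum_a\sigma_aN_a=\operatorname{diag}(\sigma)S_I-S_I\operatorname{diag}(\sigma).$$

We have $|\sigma|=O(\sqrt m)$. Also $\|N(\sigma)\|\le2\|S_I\|\prec m$, by the usual bound for the norm of a Gaussian matrix. By (2.10), the quantity (2.11) is $O_\prec(\sqrt m)$. Finally $\bar S/(\ell+2)-1\prec1/m$, so

$$E\delta_I^TG=\frac1{\ell+2}E\sum_{a\in I}(S_{aa}-\bar S)G_a+E\Big[\Big(\frac{\bar S}{\ell+2}-1\Big)\sum_{a\in I}G_a\Big]\prec m^{-1/2}.\qquad∎$$

We can now finish the proof of Theorem 1. Applying (2.2) to each $\zeta_b/\rho$ gives

$$\sum_bE_\emptyset\zeta_b=\frac{\kappa_4}{24}\sum_{a,b}E_{[b]}\partial_{ab}^4\zeta_b+\frac{\kappa_3^2}{72}\sum_b\sum_{a\ne d}E_{[b]}\partial_{ab}^3\partial_{db}^3\zeta_b+O_\prec(\rho^{10}n^{-1/2}).$$

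The functions in the two sums are even, of sizes $\rho\varepsilon^4$ and $\rho\varepsilon^6$. The total of these sizes is $O(\rho^7)$. The terms with $a$ and $d$ in the same row block contribute $O_\prec(\rho^7/K)$.

In each other term, replace $E_{[b]}$ by the expectation $E_{\mathcal S}$ of Lemma 2.3 for the blocks containing its indices. This changes $O(nm)$ entries. By (2.1), the total error is $O_\prec(\rho^7\cdot n^2m\varepsilon^6)=O_\prec(\rho^{13}/K)$.

Gaussian integration by parts turns $\partial_{ab}^k$ into multiplication by $He_k(v_{ab})$. What remains is therefore a sum of $O(K^3)$ quantities covered by Lemma 2.3. Hence

$$\sum_bE_\emptyset\zeta_b\prec\rho^{10}n^{-1/2}+\rho^{13}/K+K^3m^{-1/4}=O(n^{-7/400}).$$

Since $7/400>1/60$, the theorem follows from (2.4), (2.6) and Lemma 2.1(a). ∎

## 3. Proof of Theorem 2

We use concentration in the following form [2, Theorem 4.4.27]. If $f$ is 1-Lipschitz on the orthogonal group for the Hilbert–Schmidt norm, then

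$$\Pr\big(|f(H)-E[f(H)\mid\det H]|>t\big)\le2e^{-cnt^2}. \tag{3.1}$$

Let $\mathcal A$ be a unital $*$-algebra of operators with a state $\tau$, and let $H$ be unitary. A *reduced word* is an expression

$$w=a_kH^{\sigma_k}a_{k-1}H^{\sigma_{k-1}}\cdots a_1H^{\sigma_1},\qquad k\ge1,\quad a_j\in\mathcal A,\quad\sigma_j=\pm1,$$

in which $\tau(a_j)=0$ whenever $j<k$ and $\sigma_{j+1}=-\sigma_j$. For matrices, $\tau$ is the normalized trace.

**LEMMA 3.1.** *Let $w_n$ be a reduced word in $H_n$, with fixed exponents and nonrandom coefficients of bounded norm. Let $\Pi_n$ be a real orthogonal projection, independent of $H_n$, with $\operatorname{rank}\Pi_n/n\to0$ in probability. Then $\|\Pi_nw_n\Pi_n\|\to0$ in probability.*

*Proof.* By conditioning we may take $\Pi_n$ nonrandom, and by multilinearity we may take the coefficients real. We first show that $x'^Tw_nx\to0$ in probability for any sequences of real unit vectors $x,x'$.

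Put $x_0=x$, $y_j=H^{\sigma_j}x_{j-1}$ and $x_j=a_jy_j$, and reveal these vectors in turn. Before step $j$, the matrix $H^{\sigma_j}$ is known on a subspace $\mathcal D_j$ of dimension less than $j$. On the complement it is conditionally a uniform isometry. We claim that the projection of $x_{j-1}$ on $\mathcal D_j$ tends to zero in probability. This is trivial for $j=1$.

Assume the claim for $j$, and let $\mathcal G$ be the span of $x',x_0,\dots,x_{j-1},y_1,\dots,y_{j-1}$. Then $y_j=y_j'+c_j\xi_j$, where $y_j'\in\mathcal G$ tends to zero and $c_j$ is bounded. The vector $\xi_j$ is conditionally uniform on the unit sphere of a subspace of bounded codimension. Consequently $\xi_j$ and $a_j\xi_j$ are asymptotically orthogonal to $\mathcal G$, and $\xi_j^Ta_j\xi_j-\tau(a_j)\to0$.

If $\sigma_{j+1}=\sigma_j$, then $\mathcal D_{j+1}\subset\mathcal G$. Otherwise $\mathcal D_{j+1}\subset\mathcal G+\mathbb R\xi_j$ and $\tau(a_j)=0$. In both cases the claim follows for $j+1$. At the last step, asymptotic orthogonality to $\mathcal G$ gives $x'^Tx_k\to0$.

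Both conditional means of $x'^Tw_nx$ given $\det H$ therefore tend to zero, uniformly in $x,x'$. By (3.1), for fixed $t>0$ and large $n$,

$$\Pr(|x'^Tw_nx|>t)\le2e^{-c'nt^2}.$$

A union bound over a $1/4$-net of the unit sphere in the range of $\Pi_n$, which has $e^{o(n)}$ points, completes the proof. ∎

**LEMMA 3.2.** *Let $\mathcal A$, $\tau$ and $H$ be as above, on a Hilbert space. Let $\Pi$ be an orthogonal projection with $\Pi w\Pi=0$ for every reduced word $w$. If $R$ is unitary and equals the identity on $\ker\Pi$, then there is a unitary $W$, commuting with $\mathcal A$, such that $WHW^*=HR$.*

*Proof.* Let $\mathcal E$ be the range of $\Pi$, so that $R\mathcal E=\mathcal E$. Let $\mathcal W$ be the set of reduced words with $\sigma_1=1$. Let $\mathcal K$ be the closed span of the vectors $w\xi$ with $w\in\mathcal W$ and $\xi\in\mathcal E$. By hypothesis, $\mathcal K\perp\mathcal E$.

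For $w,w'\in\mathcal W$, the operator $\Pi w'^*w\Pi$ is a scalar multiple of $\Pi$. Indeed, $w'^*w$ is reduced unless the two powers of $H$ at the junction are mutually inverse. In that case write the coefficient between them as $(a-\tau(a))+\tau(a)$. The first part gives a reduced word, and the second shortens both $w$ and $w'$. The process ends with a reduced word, the adjoint of one, or the identity.

It follows that

$$W\sum_iw_i\xi_i=\sum_iw_iR\xi_i$$

is well defined and extends to a unitary on $\mathcal K$. Let $W$ be the identity on $\mathcal K^\perp$. Since $\mathcal A\mathcal W\subset\mathcal W$, the space $\mathcal K$ reduces $\mathcal A$, and $W$ commutes with $\mathcal A$.

Let $w\in\mathcal W$, and split its leftmost coefficient as above. This shows that $Hw$ is a linear combination of words in $\mathcal W$, and that $H^{-1}w$ is a linear combination of such words and the identity. Also $H\mathcal E\subset\mathcal K$. Hence $WH=HW$ on $\mathcal K$, and $H(\mathcal K\oplus\mathcal E)=\mathcal K$.

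We check that $WH=HRW$. On $\mathcal K$ this holds because $R$ is the identity there. For $\xi\in\mathcal E$, both sides give $HR\xi$. For $\xi\perp\mathcal K\oplus\mathcal E$ we have $H\xi\perp\mathcal K$, and both sides give $H\xi$. ∎

Call a reduced word *basic* if each coefficient is a monomial in the members of $A_n$ and their adjoints, centered by its normalized trace where the definition requires it. There are countably many basic words.

**LEMMA 3.3.** *Let $O_n,H_n$ be nonrandom orthogonal matrices, let $0\le D_n,D_n'\le I$, and let $\Pi_n$ be orthogonal projections with $D_n'(I-\Pi_n)=I-\Pi_n$. Suppose that, along some sequence of dimensions,*

(i) *$\|P(O_nD_n,A_n)\|-\|P(H_nD_n',A_n)\|\to0$ for all $P$ with coefficients in $\mathbb Q+i\mathbb Q$;*

(ii) *$\|\Pi_nw_n\Pi_n\|\to0$ for all basic words $w_n$ in $H_n$.*

*Then $\|P(O_n,A_n)\|-\|P(H_n,A_n)\|\to0$ along this sequence, for every $P$.*

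*Proof.* It suffices to prove convergence along an arbitrary free ultrafilter. Let $\mathcal M$ be the $C^*$-algebra of bounded matrix sequences, modulo those whose norms tend to zero along the ultrafilter. Its norm is the limit of the matrix norms, and the limit of the normalized traces is a state $\tau$. Denote the classes of our sequences by $O,H,D,D',\Pi,A$.

By (i), the unital $C^*$-algebras generated by $(OD,A)$ and by $(HD',A)$ are isomorphic, through a map that matches the generators. We use the amalgamation theorem [7, Theorem 3.1]: if a $C^*$-algebra is embedded unitally in two $C^*$-algebras, then these have faithful unital representations on one Hilbert space that agree on it. We obtain faithful representations $\pi_1,\pi_2$ of $\mathcal M$ with

$$\pi_1(A)=\pi_2(A),\qquad \pi_1(OD)=\pi_2(HD').$$

Taking absolute values in the second identity gives $\pi_1(D)=\pi_2(D')$. The unitary $R=\pi_2(H)^*\pi_1(O)$ therefore satisfies $R\pi_2(D')=\pi_2(D')$. Hence it is the identity on $\ker\pi_2(\Pi)$.

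Let $\mathcal A$ be the unital $*$-algebra generated by $A$. By (ii) and multilinearity, $\Pi w\Pi=0$ for every reduced word in $H$ over $\mathcal A$. Lemma 3.2, applied in the representation $\pi_2$, shows that $(\pi_1(O),\pi_1(A))$ and $(\pi_2(H),\pi_2(A))$ are unitarily equivalent. Faithful representations are isometric, so $\|P(O,A)\|=\|P(H,A)\|$. ∎

We turn to the proof of the theorem. For a polynomial $P$ and $p=\log^2n$, put

$$\psi_P(Y)=p^{-1}\log\operatorname{tr}\exp\big(pP(Y,A_n)^*P(Y,A_n)\big).$$

This differs from $\|P(Y,A_n)\|^2$ by at most $1/\log n$. For Hermitian $X$, Duhamel's formula and Hölder's inequality give

$$|\nabla^k(\operatorname{tr}\exp)(X)[Z_1,\dots,Z_k]|\le\|Z_1\|\cdots\|Z_k\|\operatorname{tr}e^X.$$

It follows that $[\psi_P]_k=O(p^k)$. Thus any fixed smooth function of finitely many of the $\psi_P$ is tame.

List the polynomials with coefficients in $\mathbb Q+i\mathbb Q$ as $P_1,P_2,\dots$. The random sequences

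$$(\|P_j(O_nD_n,A_n)\|)_{j\ge1}\quad\text{and}\quad(\|P_j(H_nD_n,A_n)\|)_{j\ge1}$$

take values in a fixed compact metrizable product of intervals. For fixed $\gamma$, Theorem 1 and the Stone–Weierstrass theorem show that the Prokhorov distance between their laws tends to zero. This remains true if $\gamma=\gamma_n\to0$ slowly enough, and then also $E\operatorname{rank}(I-D_n)=o(n)$.

By Strassen's theorem and the use of regular conditional distributions, we can couple $(O_n,D_n)$ with a pair $(H_n,D_n')$ so that (i) holds in probability. Here $D_n'$ has the law of $D_n$ and is independent of $H_n$. Let $\Pi_n$ project onto the coordinates at which $D_n'$ differs from 1. By Lemma 3.1, (ii) holds in probability.

Every subsequence has a further subsequence along which these countably many limits hold almost surely. Lemma 3.3 then gives

$$\|P(O_n,A_n)\|-\|P(H_n,A_n)\|\to0\quad\text{in probability}. \tag{3.2}$$

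By (3.1), $\|P(H_n,A_n)\|$ concentrates at its conditional mean given $\det H_n$. To compare the two conditional means, apply Lemmas 3.1 and 3.3 with $\Pi_n=e_1e_1^T$, $D_n=D_n'=I-\Pi_n$, and $H_n(I-2\Pi_n)$ in place of $O_n$. Condition (i) is then an identity. Multiplication by $I-2\Pi_n$ exchanges the two components of the group, so the conditional means differ by $o(1)$. Together with (3.2), this proves (1.3).

For (1.4), let $c_n=En^{-1}\operatorname{tr}P(H_n,A_n)$. The function

$$\Psi(Y)=|n^{-1}\operatorname{tr}P(Y,A_n)-c_n|^2$$

is tame. On the unit ball, a change of rank $r$ in $Y$ changes the normalized trace by $O(r/n)$. This fact with $r=1$, together with (3.1), shows that $E\Psi(H_n)\to0$. The same fact and Theorem 1 give $\limsup E\Psi(O_n)\le C\gamma$ for every $\gamma$, proving (1.4).

Since the sequence $A_n$ was arbitrary, both limits are uniform over tuples with a given norm bound. They therefore apply conditionally when $A_n$ includes orthogonal matrices independent of $O_n$. Several independent eigenvector matrices can thus be replaced by independent Haar matrices one at a time, each step changing the norm and normalized trace by $o(1)$ in probability. Replacing the Haar matrices by independent copies in the same way shows that these quantities concentrate at their means. This proves Theorem 2. ∎

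*Proof of the Corollary.* For (a), polynomial approximation gives $\|f(P(O_n,A_n))\|-\|f(P(H_n,A_n))\|\to0$ for continuous $f$. Apply this to finitely many bump functions covering an interval that contains both spectra.

Let $\Pi_n$ be the coordinate projection on $J_n$. For (b), apply Theorem 2 to $\Pi_nO_n^T(A_n-n^{-1}\operatorname{tr}A_n)O_n\Pi_n$ and use Lemma 3.1.

In (c), the cosine is $\|Q_nO_n\Pi_n\|$, where $Q_n$ projects onto $\mathcal F_n$. With $H_n$ in place of $O_n$, its square is the largest root of a real Jacobi ensemble, which has the stated limit by [17, Theorem 1]. The parity restriction there is removed by monotonicity in $J_n$.

Part (d) follows from [13, Theorem 1.5], which is the same statement for independent Haar orthogonal matrices. The value $2\sqrt{2d-1}$ is due to Kesten [18]. ∎

## 4. Proof of Lemma 2.1

We use two known results. The first is [8, Theorems 2.8 and 2.10, Remark 2.11], which applies to independent standardized entries with uniformly bounded moments. For every $\eta>0$, the following hold outside an event whose probability is smaller than any fixed power of $1/n$.

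1. $\lambda_n\le C$, and $\lambda_{n-s+1}\ge c$ if $y>1$.
2. For $j\in\mathcal I_{\gamma/2}$, $\lambda_j$ is within $n^{\eta-1}$ of the corresponding quantile of the Marchenko–Pastur law with ratio $n/s$.
3. For $j\in\mathcal I_{\gamma/2}$, the unit left and right singular vectors of $V$ belonging to $\lambda_j$ have squared coordinates at most $n^{\eta-1}$.

The second is [23, Theorem 18]. For every $c>0$, each gap between consecutive eigenvalues with indices in $\mathcal I_{\gamma/2}$ is at least $n^{-1-c}$ with probability $1-O(n^{-c'})$, for some $c'>0$.

Put $d_{ij}=|\lambda_i-\lambda_j|+1/n$. Let $\Theta$ be the least number that bounds $1$, $\lambda_n$, the quantity $(\lambda_{n-s+1}+g)^{-1}$ when $y>1$, and all the sums

$$\sum_{j=1}^n\frac{x_j^2}{d_{ij}}\quad(i\in\mathcal I_\gamma),\qquad \sum_{i\in\mathcal I_\gamma}\frac{x_i^2}{d_{ij}}\quad(1\le j\le n). \tag{4.1}$$

Here $x$ runs over $n^{-1/2}(1,\dots,1)^T$ and the vectors $O^Te_a$ and $O^Tv_b/\sqrt s$, for all $a,b$ and all choices of $O$. Clearly $\Theta\le n^2(1+\|V\|^2)$.

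On the event described above, $|x|\le C$ and $x_j^2\le Cn^{\eta-1}$ for $j\in\mathcal I_{\gamma/2}$. An interval of length $1/n$ contains $O(n^\eta)$ eigenvalues with such indices. Moreover, $d_{ij}\ge c$ if $i\in\mathcal I_\gamma$ and $j\notin\mathcal I_{\gamma/2}$. The sums (4.1) are therefore $O(n^{2\eta}\log n)$. Together with the deterministic bound, this gives $\Theta\prec1$, and in particular $\|V\|^2\prec n$.

Let $i\in\mathcal I_\gamma$. With probability tending to one, uniformly in $i$, both gaps next to $\lambda_i$ are at least $1/(n\sqrt\rho)$. In that case

$$q_i\le4\rho g^2\sum_jd_{ij}^{-2}\le4\Theta/\rho,$$

so $\Pr(D_{ii}\ne1)\to0$. The same conclusion holds for $i\le n-s$ when $y>1$, by item 1. The remaining indices number at most $2\gamma n+o(n)$. This proves (a).

For (b), fix $V$, a choice of $O$, and positions $(a_l,b_l)$, $l\le k$, not necessarily distinct. Put

$$V(t)=V+\sum_lt_le_{a_l}e_{b_l}^T,\qquad M(t)=V(t)V(t)^T/s.$$

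We shall continue $OD$ to a smooth function of $t$ and bound its derivatives at zero in operator norm. Constants may depend on $k$. Each $q_i$ is continuous with values in $[0,\infty]$, so columns with $q_i>1$ vanish for small real $t$. There are two other kinds of columns.

*Case I: $i\in\mathcal I_\gamma$ and $q_i\le1$.* Then $|\lambda_j-\lambda_i|\ge g$ for $j\ne i$. With $\Lambda=\operatorname{diag}(\lambda_j)$, we have

$$O^TM(t)O=\Lambda+ZQ(t)Z^T.$$

Here $Z$ has the $2k$ columns $O^Te_{a_l}$ and $O^Tv_{b_l}/\sqrt s$. The entries of $Q(t)$ are $0$, $t_l/\sqrt s$ or $t_lt_{l'}/s$.

Allow complex $t$ with $|t_l|\le r\sqrt s$, where $r=c/(\rho\Theta)$ and $c$ is small. Then $\|Q(t)\|\le Cr$. Let $\beta_j$ be the length of row $j$ of $Z$. On the annulus $g/4\le|z-\lambda_i|\le g/2$ we have $|\lambda_j-z|\ge d_{ij}/(4\rho)$ for every $j$. So $R_0=(\Lambda-z)^{-1}$ satisfies $\|Z^TR_0Z\|\le C\rho\Theta$, by (4.1). On this annulus,

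$$R_t:=(\Lambda+ZQZ^T-z)^{-1}=R_0-R_0ZQ'Z^TR_0,\qquad Q'=Q(I+Z^TR_0ZQ)^{-1}, \tag{4.2}$$

with $\|Q'\|\le Cr$. Throughout the polydisc there is thus exactly one eigenvalue $\lambda_i(t)$ within $g/4$ of $\lambda_i$, and none in the annulus. This eigenvalue and its Riesz projection $\Pi_i(t)$ are holomorphic.

Integrating (4.2) over the outer circle gives

$$|(\Pi_i(t)e_i-e_i)_j|\le Cr\rho\,\beta_i\beta_j/d_{ij}.$$

By (4.1) and Schur's test with weights $\beta_j$, the matrix $(\beta_i\beta_j/d_{ij})$, with $i\in\mathcal I_\gamma$ and $j\le n$, has norm at most $C\Theta$. For small $c$, the matrix formed by all the Case I columns $\Pi_i(t)e_i-e_i$ therefore has norm at most $1/2$. Hence the vectors

$$u_i(t)=\frac{O\,\Pi_i(t)e_i}{(e_i^T\Pi_i(t)e_i)^{1/2}}$$

form a holomorphic matrix of bounded norm. For real $t$ they are unit eigenvectors of $M(t)$.

The function $q_i$ has the holomorphic extension

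$$q_i(t)=\frac{g^2}{2\pi\sqrt{-1}}\oint_{|z-\lambda_i|=g/2}\frac{\operatorname{tr}R_t(z)}{(z-\lambda_i(t))^2}\,dz.$$

By (4.1) and (4.2), $|\operatorname{tr}R_t|\le C\Theta/g$ on the contour. So $|q_i(t)|\le C\Theta$.

*Case II: $y>1$, $i\le n-s$ and $q_i\le1$.* Then $\lambda_{n-s+1}\ge g$, and hence $\lambda_{n-s+1}\ge1/(2\Theta)$. Put $X(t)=V(t)/\sqrt s$. For complex $|t_l|\le c\sqrt s/\Theta^4$, the matrix $X(t)^TX(t)$ has an inverse of norm at most $4\Theta$. On the same polydisc,

$$\Pi(t)=I-X(t)(X(t)^TX(t))^{-1}X(t)^T$$

satisfies $\|\Pi(t)-\Pi(0)\|\le1/2$. Let $O_0$ consist of the first $n-s$ columns of $O$. Then

$$O_0(t)=\Pi(t)O_0\,(O_0^T\Pi(t)O_0)^{-1/2}$$

is holomorphic and bounded. For real $t$ it is an orthonormal basis of $\ker M(t)$. Also $q_i(t)=g^2\operatorname{tr}(X(t)^TX(t))^{-2}$ is holomorphic and bounded by $C\Theta^2$.

Multiply the continued columns by $\chi(q_i(t))$, set the other columns to zero, and call the result $Y_O(t)$. By Cauchy's estimates and the product and chain rules, the derivatives of $Y_O$ of order $j\le k$ at zero have operator norm at most $C\Theta^C\varepsilon^j$.

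The construction commutes with sign changes of the Case I columns, and with right multiplication of $O_0$ by an orthogonal matrix. So for small real $t$, the average of $\Psi(Y_O(t))$ over $O$ equals the value of $\langle\Psi(OD)\rangle$ at $V(t)$. Taking all $ns$ positions shows that this function is $C^\infty$. For fixed $k$, the chain rule gives the bound in (b). ∎
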